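# The Labeled Sample Complexity of Multi-View Regression without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from $m$ views which, together with the target, are independent given a hidden state with $k$ values. For two views, Foster, Johnson, Kakade and Zhang showed that unlabeled data yield $k^2$ features in which the Bayes predictor is linear. When unlabeled data identify the model, $k$ features suffice. We determine how many *labels* are needed in the whole range between these cases.

Our assumption is that the hidden state stays non-trivially predictable after any $t$ views are deleted. Up to logarithmic factors and factors polynomial in $m$, the minimax excess loss with $n$ labels is $k^{1+1/t}/n$ if $m\ge 2t$, and $k/n$ if $m<2t$. No genericity or separation is assumed, and the bounds do not depend on the sizes of the views. For fixed $m$, the rate $k^{1+1/t}/n$ is attained with an unlabeled sample of size polynomial in the problem parameters and a condition number.

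The proof shows that the unlabeled distribution and about $mk^{1/t}$ random measurements of each conditional distribution determine the model. This also gives the sharp exponent for the dimension of the corresponding set of tensor decompositions. Finally, we show that regression on unsupervised features can be far from optimal. For $t=1$ it can require order $k^m$ features, while the optimal rate is $k^2/n$.

## 1 Introduction

In multi-view learning, each input consists of several views $X=(X^{(1)},\dots,X^{(m)})$, and we wish to predict a real target $Y$. Unlabeled inputs are plentiful and labels are expensive. If a hidden state $H$ accounts for all dependence among the views and the target, then the unlabeled data carry information about $H$. The basic question is how many labels are still needed once that information has been used.

Foster et al. [2009] approach this question through dimensionality reduction. Suppose that $H$ has $k$ values and that each of two views non-trivially predicts every function of $H$. Their Theorem 4 builds $k^2$ features from a Canonical Correlation Analysis (CCA), and the Bayes predictor is linear in these features. A learner who knew the distribution of $(H,X)$ would need only the $k$ posterior probabilities. The extra factor of $k$ arises because many hidden states explain the same unlabeled distribution, and only labels can tell them apart.

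With more views, it is unnatural to ask that each view predict all of $H$. A single word or image patch rarely does. We ask instead that the views predict $H$ collectively, with $t$ views to spare. The two view assumption is the case $m=2$, $t=1$.

Our main result is that, when $m\ge2t$, the price of non-identifiability is a factor of $k^{1/t}$. One spare view gives the rate $k^2/n$, two give $k^{3/2}/n$, and $\log_2 k$ give a rate nearly linear in $k$. The upper bound is attained by the following procedure, which is specified fully in Section 3.

> 1. Map each view randomly to $D=\lceil mk^{1/t}\rceil$ dimensions. From the unlabeled distribution, compute the cross moments of each view with the product of the other mapped views.
> 2. Treat the conditional means of the mapped views as free parameters. Express the full model in terms of them by solving $m$ linear systems.
> 3. Fit these parameters, and $k$ output weights, to the labeled data by least squares.
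>
> **Algorithm 1:** Regression over a Sketch of the Model

The predictor is nonlinear in the fitted parameters. We show that some nonlinearity is necessary.

### 1.1 Related Work

The closest work is Foster et al. [2009], which builds on Ando and Zhang [2007]. It argues that $k^2$ is optimal because all functions on a $k\times k$ grid must be represented. Our lower bound holds for every learner, and uses only Bayes predictors of $k$-state models that share one unlabeled distribution.

Applying their CCA reduction to each view against the rest leaves $O(mk^2)$ model parameters, whatever the value of $t$. The exponent in our upper bound is therefore easy to obtain for $t=1$. The improvement is for $t\ge2$.

Lu and Foster [2012] use three full rank views to obtain $k$ features for linear prediction. Lee et al. [2021] and Tosh et al. [2021] give nonlinear two view guarantees under rank and redundancy assumptions. These use features of a single view.

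Another approach first identifies the mixture and then labels its components [Castelli and Cover, 1995]. Identifiability of multi-view models usually rests on the theorem of Kruskal [1977]; see Allman et al. [2009], Anandkumar et al. [2012], and the generalization by Lovitz and Petrov [2021]. Ge et al. [2023] assume that any model which fits the unlabeled distribution can also fit the labeled one. Neither property need hold here when $m\ge2t$.

The exponent $1/t$ has appeared in related problems. Diakonikolas and Kane [2020] obtain it for covers of near-zero sets of polynomials, which applies to components that enter a moment tensor symmetrically. In our setting the views differ, and one conditional distribution can vary in many more than $k^{1/t}$ directions. Bhaskara et al. [2014] prove robust independence of product vectors whose factors are perturbed independently. Iwen et al. [2019] give modewise embeddings for spans of product vectors under coherence conditions. Our Theorem 4 concerns worst case factors and uses only rank conditions.

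We borrow the maximal rank argument of Flanders [1962], the maximal volume principle [Goreinov and Tyrtyshnikov, 2001], and the standard second moment method for dimension lower bounds (see Kamath et al. [2020]). The grid in Section 4.1 is the familiar extremal example for the Loomis–Whitney inequality.

## 2 Multi-View Assumptions

View $i$ takes values in a finite set $\Omega_i$ of arbitrary size, and $Y\in[-1,1]$. The hidden state takes at most $k$ values $h$, with probabilities $\pi_h>0$. Given $H$, the variables $X^{(1)},\dots,X^{(m)},Y$ are independent. We identify functions of the state with vectors in $\mathbb R^k$. Nothing changes if there are fewer than $k$ states.

Let $p_{h,i}\in\mathbb R^{\Omega_i}$ be the distribution of view $i$ in state $h$. Let $p_h^S=\bigotimes_{i\in S}p_{h,i}$ and $y_h=\mathbb E[Y\mid H=h]$. The unlabeled distribution and the Bayes predictor are

$$P(x)=\sum_h\pi_h\prod_i p_{h,i}(x_i),\qquad f(x)=\frac{1}{P(x)}\sum_h y_h\pi_h\prod_i p_{h,i}(x_i).$$

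The *excess loss* of a predictor $\hat f$ is $\mathbb E(\hat f(X)-f(X))^2$.

### 2.1 Spare Views

Fix $1\le t\le m-1$.

**Assumption 1.** ($t$ Spare Views) *For every set $T$ of $m-t$ views, the vectors $p_h^T$ are linearly independent.*

Equivalently, $\mathbb E[w(H)\mid X^{(T)}]$ is not identically zero for any nonzero function $w$. This is the predictability condition $R^2>0$ of Foster et al. [2009], imposed on the views in $T$ jointly. It passes to supersets of $T$.

At least one spare view is needed. If $t=0$, then $H$ can be an arbitrary binary function of a uniformly distributed first view, with the other views constant. Unlabeled data are then useless.

### 2.2 Conditioning

For finite unlabeled samples we use a quantitative version.

**Assumption 2.** ($\sigma$-Conditioning) *Every $\pi_h$ is at least $\sigma$. For every state $h$ and every set $T$ of $m-t$ views, some function $\psi$ of $X^{(T)}$ satisfies $|\psi|\le1/\sigma$ and $\mathbb E[\psi\mid H]=\mathbf 1\{H=h\}$.*

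Assumption 1 holds exactly when Assumption 2 holds for some $\sigma>0$.

## 3 CCA and Sketches

For a set $S$ of views, write $P$ as a matrix with rows indexed by $x_S$ and columns by $x_{S^c}$. Let $W_S$ be its column space. After division by the marginal distribution of $X^{(S)}$, this is the uncentered CCA subspace of $X^{(S)}$ against the other views. The matrix equals $\sum_h\pi_h\,p_h^S(p_h^{S^c})^\top$, so Assumption 1 gives

$$W_S=\operatorname{span}_h\,p_h^S\qquad\text{whenever }|S|\le t.\tag{1}$$

Let $D=\lceil mk^{1/t}\rceil$, and let $G_j\in\mathbb R^{D\times\Omega_j}$ be independent standard Gaussian matrices. The *sketch* of a model is the collection $u$ of vectors $u_{h,j}=G_jp_{h,j}$. Let $U_i$ be the matrix whose row $h$ is $\bigotimes_{j\ne i}u_{h,j}$. Writing $e_x$ for a coordinate vector, define the unlabeled moments

$$\Sigma_i=\mathbb E\Big[e_{X^{(i)}}\Big(\bigotimes_{j\ne i}G_je_{X^{(j)}}\Big)^{\!\top}\Big].$$

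Conditional independence gives $\Sigma_i=A_iU_i$, where $A_i$ has columns $\pi_hp_{h,i}$.

For any candidate $u$ with at most $k$ states whose matrices $U_i$ have full row rank, and any output weights $b$, put

$$A_i(u)=\Sigma_iU_i^\top(U_iU_i^\top)^{-1},\qquad f_{u,b}(x)=\frac1{P(x)}\sum_hb_h\prod_i[A_i(u)]_{x_i,h}.\tag{2}$$

Algorithm 1 minimizes the empirical squared loss over these functions, clipped to $[-1,1]$.

## 4 Labeled Sample Complexity

We first suppose that $P$ is known. Let $\mathcal M(P)$ be the set of models with at most $k$ states that satisfy Assumption 1 and have unlabeled distribution $P$. Define

$$\mathcal R_n(k,m,t)=\sup_P\ \inf_{\hat f}\ \sup_{\mathcal M(P)}\ \mathbb E(\hat f(X)-f(X))^2.$$

Here $\hat f$ may depend on $P$ and on $n$ independent labeled examples, and the first supremum ranges over all finite alphabets. All proofs are in Section 6.

**Theorem 3.** *Let $K=k^{1+1/t}$ if $m\ge2t$, and $K=k$ if $m<2t$. There are absolute constants $c,C>0$ such that, for all $k,n\ge1$ and $m>t\ge1$,*

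$$c\,\min\Big\{1,\frac{K}{mn}\Big\}\ \le\ \mathcal R_n(k,m,t)\ \le\ C\,\frac{m^2K\log(mk)\log(2n)}{n}.$$

When $m<2t$ the model is identifiable, and the result follows from familiar arguments. When $m\ge2t$, the upper bound rests on the following structural fact.

**Theorem 4.** *Suppose that Assumption 1 holds. With probability one over $G_1,\dots,G_m$, every $U_i$ has full row rank. Consequently, (2) recovers the distribution of $(H,X)$ from $P$ and at most $kmD$ numbers.*

This has a consequence for tensor decompositions in the range where uniqueness fails.

**Corollary 5.** *For every $P$, the decompositions $P=\sum_h\pi_h\bigotimes_ip_{h,i}$ with at most $k$ terms that satisfy Assumption 1 form a set of dimension at most $2m^2k^{1+1/t}$. If $m\ge2t$ and $k>t$, then for some $P$ this dimension is at least $k^{1+1/t}/(8(t+1))$.*

Exact knowledge of $P$ is not needed.

**Theorem 6.** *For each $m$ there is a constant $C_m$ with the following property. Suppose that Assumption 2 holds. There is a learner that is given $k,t,\sigma$, a labeled sample of size $n$, and an independent unlabeled sample of size at least $(2kn/\sigma)^{C_m}\max_i|\Omega_i|$, and whose expected excess loss is at most*

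$$C_m\,\frac{k^{1+1/t}\log^3(2kn/\sigma)}{n}.$$

Poor conditioning thus costs polynomially many unlabeled examples and only a polylogarithmic factor in labels. The example below satisfies Assumption 2 with $\sigma=c_t/k$, so the exponent in Theorem 6 is also optimal for $m\ge2t$.

### 4.1 Example: Lines in a Grid

This family gives the lower bounds. It uses $t+1$ *coordinate views*, numbered $0,\dots,t$, and $t-1$ *check views*. Any further views are constant.

Take $B$ disjoint copies of the grid $[r]^{t+1}$, with $M=Br^{t+1}$ cells in all. The hidden states are the $(t+1)Br^t$ axis-parallel lines. Independently draw a uniform cell $c$, a fair coin, and a direction $\alpha\in\{0,\dots,t\}$ with probability $w_\alpha=2^{-t}\binom t\alpha$. Then:

- $H$ is the line through $c$ in direction $\alpha$, and $Y=(-1)^\alpha$.
- Coordinate view $\beta$ shows which grid contains $c$, together with the coordinate $c_\beta$. If the coin is heads, view $\alpha$ instead shows a *tag* naming the line $H$.
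- Each check view independently shows a triple $(\beta,i,\omega)\in\{0,\dots,t\}\times[r]\times\{\pm1\}$ with probability

$$v_{c,\alpha}(\beta,i,\omega)=\frac{1}{2(t+1)r}\Big(1+\omega\,\frac{\alpha-\beta}{t}\,\mathbf 1\{i=c_\beta\}\Big).$$

Finally, given $\xi\in[-\frac12,\frac12]^M$, multiply the probability of each outcome $(c,\alpha,\text{tails})$ by $1+(-1)^\alpha\xi_c$. The total mass stays one, since $\sum_\alpha(-1)^\alpha w_\alpha=0$.

The vector $v_{c,\alpha}$ does not depend on $c_\alpha$, so it is a function of $H$. Given $H$, only view $\alpha$ and the check views are random, and they are independent. This is therefore a hidden state model.

We will see that its unlabeled distribution does not depend on $\xi$, while the mean of $Y$ on an untagged cell $c$ is $\xi_c$. Order $r^t$ states thus conceal $r^{t+1}$ parameters.

## 5 Limits of Dimensionality Reduction

Suppose that features are computed from $P$ alone, and that the labels are used only for linear regression. To lose nothing, the features must span the Bayes predictors of all models in $\mathcal M(P)$.

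**Theorem 7.**

1. *For every $P$, the Bayes predictors of $\mathcal M(P)$ span a space of dimension at most $k^{m/t}$.*
2. *Let $t=1$ and $m\ge2$. There is $c_m>0$ such that, for all sufficiently large $k$, some $P$ has the following property. For every linear space of functions of dimension at most $c_mk^m$, there is a model in $\mathcal M(P)$ under which every function in that space has excess loss at least $c_m/k$.*
3. *For the same $P$, every learner that is linear in the labels has worst case expected excess loss at least $c_m/k$ as long as $n\le c_mk^m$.*

A learner is linear in the labels if it outputs $\sum_{j\le n}Y_jg_j$, where the functions $g_j$ depend only on $P$ and the inputs. This covers least squares on any unsupervised features, and kernel ridge regression with a penalty chosen without labels.

For $t=1$ and fixed $m$, the worst case lossless dimension is therefore $\Theta(k^m)$, while the minimax rate is $k^2/n$ up to logarithms. The two exponents agree only for two views. To reach excess loss below $c_m/k$, Algorithm 1 uses $\tilde O(k^3)$ labels, whereas a linear learner needs order $k^m$.

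## 6 Proofs

Vectors indexed by states are multiplied coordinatewise. For subspaces $F$ and $L$, we write $FL$ for the span of all products of their elements.

### 6.1 Proof of Theorem 4

The first lemma says that a few random elements of $L$ can stand in for all of $L$ on a large part of $F$.

**Lemma 8.** *Let $F,L\subseteq\mathbb R^Z$ be subspaces. Let $L'$ be spanned by independent nondegenerate Gaussian vectors $\ell_1,\dots,\ell_D$ in $L$. Almost surely, the subspace $F'=\{g\in F:gL\subseteq FL'\}$ has codimension at most $\dim(FL')/D$ in $F$.*

*Proof.* Let $N_d=\sum_{a\le d}\ell_aF$. Let $T^d_\ell:F\to\mathbb R^Z/N_{d-1}$ be multiplication by $\ell$. Almost surely, for every $d$, the map $T^d_{\ell_d}$ has the largest rank among the maps $T^d_\ell$ with $\ell\in L$.

This rank is $\dim N_d-\dim N_{d-1}$. Choose $d$ for which it is at most $\dim N_D/D$, and take $g\in\ker T^d_{\ell_d}$. If some $T^d_\ell g$ lay outside the image of $T^d_{\ell_d}$, then $T^d_{\ell_d+x\ell}$ would have larger rank for small $x\ne0$. Hence $gL\subseteq N_d$, and so $\ker T^d_{\ell_d}\subseteq F'$. □

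*Proof of Theorem 4.* Fix $i$, and consider only the other $m-1$ views. Let $L_j$ be the space of vectors $(\langle\varphi,p_{h,j}\rangle)_h$ with $\varphi\in\mathbb R^{\Omega_j}$. Assumption 1 says that the product of any $m-t$ or more of these spaces is $\mathbb R^k$.

The rows of $G_j$ give $D$ independent nondegenerate Gaussian vectors in $L_j$. Call their span $L_j'$. The column space of $U_i$ is $\prod_jL'_j$.

Fix a nonempty set $Z$ of states, and restrict all vectors to $Z$. We claim that, almost surely, $V=\prod_jL_j'$ contains a coordinate vector of $\mathbb R^Z$. The claim proves the theorem. Indeed, it then holds for all $Z$ at once, and no nonzero vector with support $Z$ can be orthogonal to the columns of $U_i$.

Put $V_S=\prod_{j\in S}L_j'$, with $V_\emptyset$ the constants. For $|S|<t$, list the remaining views as $j_1,\dots,j_p$, and define

$$F_0=V_S,\qquad F_a=\{g\in F_{a-1}:gL_{j_a}\subseteq F_{a-1}L'_{j_a}\}.$$

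The space $F_{a-1}$ is independent of $G_{j_a}$. Lemma 8 therefore gives, almost surely for all such $S$,

$$\dim F_p\ \ge\ \dim V_S-\frac1D\sum_{j\notin S}\dim V_{S\cup\{j\}}.\tag{3}$$

Apply the defining inclusions for $a=p,p-1,\dots,1$. Since $p\ge m-t$, we get

$$F_p\,\mathbb R^Z=F_pL_{j_p}\cdots L_{j_1}\subseteq F_0L'_{j_1}\cdots L'_{j_p}=V.$$

Suppose that $V$ contains no coordinate vector. Then $F_p=0$ for every $S$. By (3), every $S$ with $|S|<t$ has some $j\notin S$ with

$$\dim V_{S\cup\{j\}}\ge\frac D{m-1}\dim V_S.$$

Starting from $\emptyset$ and taking $t$ steps gives a subspace of $\mathbb R^Z$ of dimension at least $(D/(m-1))^t>k$. This is impossible. □

### 6.2 Proof of the Upper Bound in Theorem 3

We use a standard bound for least squares [Györfi et al., 2002, Chapters 9 and 11]. Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and let $\hat f$ minimize the empirical squared loss over $\mathcal F$ to within $1/n$. Then

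$$\mathbb E(\hat f-f)^2\le2\inf_{g\in\mathcal F}\mathbb E(g-f)^2+\frac{C\,\Gamma}{n}.\tag{4}$$

Here $\Gamma=\log(2|\mathcal F|)$ for a finite class, and $\Gamma=(v+1)\log(2n)$ for a class of pseudo-dimension $v$.

**The case $m\ge2t$.** By Theorem 4, the class (2) almost surely contains $f$: take the true sketch and $b_h=y_h\pi_h^{1-m}$.

The class has at most $p=k(mD+1)$ real parameters. After multiplication by $\prod_i\det(U_iU_i^\top)>0$, each inequality $f_{u,b}(x)>s$ becomes a polynomial inequality of degree at most $\Delta=2m^2k+1$.

By Warren's bound, $v\ge p$ such polynomials have at most $(8e\Delta v/p)^p$ sign patterns [Goldberg and Jerrum, 1995]. There are $k$ choices for the number of states, so shattering $v\ge p$ points requires $2^v\le k(8e\Delta v/p)^p$. Thus $v=O(p\log(mk))$. Clipping does not increase pseudo-dimension, and (4) gives the result.

**The case $m<2t$.** We show that the model is identifiable. Fix $S$ with $|S|=m-t\le t-1$. Let $q=\bigotimes_iq_i$ be a component of another model in $\mathcal M(P)$. By (1), $q^S=\sum_hc_hp_h^S$, and the coefficients are unique.

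For $i\notin S$, (1) also expresses $q^S\otimes q_i$ in the vectors $p_h^S\otimes p_{h,i}$. Summing out view $i$ shows that the coefficients are again $c_h$. Hence

$$\sum_hc_h\,p_h^S\otimes(p_{h,i}-q_i)=0.$$

So $c_h\ne0$ implies $p_{h,i}=q_i$ for every $i\notin S$. The vectors $p_h^{S^c}$ are distinct, since $|S^c|\ge m-t$. Only one $c_h$ is therefore nonzero, and $q$ is a component of the first model.

By symmetry the two models have the same components, and by independence they have the same weights. Now apply (4) to the clipped linear combinations of the posterior probabilities. □

### 6.3 Proofs of the Lower Bound in Theorem 3 and of Corollary 5

**Lemma 9.** *The models of Section 4.1 have the same unlabeled distribution for all $\xi$. They satisfy Assumption 1. If they have at most $k$ states, they satisfy Assumption 2 with $\sigma=c_t/k$.*

*Proof.* Let $E_c$ be the event that the coordinate views show the cell $c$ and no tag. The parameter $\xi_c$ affects the distribution only on $E_c$. There it contributes

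$$\frac{\xi_c}{2M}\sum_{\alpha=0}^t(-1)^\alpha w_\alpha\,v_{c,\alpha}^{\otimes(t-1)}$$

to the distribution of the check views. Since $v_{c,\alpha}$ is affine in $\alpha$, this is a $t$-th finite difference of a polynomial of degree at most $t-1$. It vanishes.

Now delete $t$ views, and let $S$ be the set of deleted coordinate views. At least one coordinate view and at least $|S|-1$ check views remain. For each line $h$ we give a function of the remaining views whose conditional mean is nonzero only in state $h$.

Let $h$ have direction $\alpha$ and pass through $c$. If $\alpha\notin S$, use the indicator of its tag.

If $\alpha\in S$, assign a separate check view to each $\beta\in S\setminus\{\alpha\}$. On that view, use the function that equals $\omega$ at $(\beta,c_\beta,\omega)$ and is zero elsewhere. Under a line with direction $\alpha'$ through $c'$, its mean is

$$\frac{\alpha'-\beta}{t(t+1)r}\,\mathbf 1\{c'_\beta=c_\beta\}.$$

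Multiply these functions together, and multiply by the indicator that the remaining coordinate views agree with $c$. A line with direction $\alpha'\in S\setminus\{\alpha\}$ gives mean zero, because of the factor with $\beta=\alpha'$. Among lines with direction $\alpha$, only $h$ gives a nonzero mean. Cancel the means of lines with direction outside $S$ by subtracting multiples of their tag indicators. This proves Assumption 1.

Each tag has conditional probability at least $2/5$. After normalization, the functions above are therefore bounded by $C_tr^{t-1}\le C_tk$. Also $\pi_h\ge2^{-t}/k$. This proves Assumption 2. □

*Proof of the lower bound.* We have $P(E_c)=1/(2M)$ and $\mathbb E[Y\mid E_c]=\xi_c$. Let $\hat\xi_c$ be the $P$-average of $\hat f$ on $E_c$. By Jensen's inequality, the excess loss is at least

$$\frac1{2M}\sum_c(\hat\xi_c-\xi_c)^2.$$

Draw $\xi$ uniformly from $\{\pm\eta\}^M$, where $\eta^2=\min\{1/4,M/(8n)\}$. Flipping one sign changes the distribution of a labeled example by $\chi^2$-divergence at most

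$$\frac1{2M}\cdot\frac{4\eta^2}{1-\eta}\le\frac{4\eta^2}M.$$

The two distributions of the whole sample therefore have KL divergence at most $1/2$, and total variation distance at most $1/2$. It follows that $\mathbb E(\hat\xi_c-\xi_c)^2\ge\eta^2/2$ for each $c$. The expected excess loss is at least $\eta^2/4\ge\min\{1,M/n\}/32$.

Suppose that $m\ge2t$ and $k>t$. Choose

$$r=\Big\lfloor\Big(\frac k{t+1}\Big)^{1/t}\Big\rfloor\ge\frac{k^{1/t}}4,\qquad B=\Big\lfloor\frac k{(t+1)r^t}\Big\rfloor.$$

There are at most $k$ states, and $M\ge k^{1+1/t}/(8(t+1))$. This gives the bound, since $t+1\le m$.

In the remaining cases, $K\le2k$. Let $H$ be uniform on $[k]$, let every view equal $H$, and let $Y\in\{\pm1\}$ have conditional mean $\xi_H$. The same sign flipping argument gives the lower bound $c\min\{1,k/n\}$. □

*Proof of Corollary 5.* For each number of states, the decompositions form a semialgebraic set. At any point of it, Theorem 4 supplies matrices $G_j$ for which all $U_i$ have full row rank. This persists in a neighborhood, where the sketch is an injective polynomial map by (2). The dimension is thus at most $kmD\le2m^2k^{1+1/t}$. The family indexed by $\xi$ gives the lower bound. □

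### 6.4 Proof of Theorem 6

We need a numerically stable form of Theorem 4. Its proof isolates states one at a time, which could lose a factor exponential in $k$. We will instead isolate all states in $t$ stages.

In this subsection, $C$ denotes constants depending only on $m$. Put $Q=2k/\sigma$, and write $a\lesssim b$ for $a\le Q^Cb$. The *weight* of a linear combination is the sum of the absolute values of its coefficients. Let

$$\mathcal B_j=\{(\langle\varphi,p_{h,j}\rangle)_h:\|\varphi\|_\infty\le1\}.$$

This is a compact, symmetric, convex subset of $[-1,1]^k$.

By Auerbach's lemma and the Hahn–Banach theorem, the span of the vectors $p_{h,j}$ has a basis $w_{j,a}$ and dual functions $\varphi_{j,a}$ with $\|w_{j,a}\|_1=\|\varphi_{j,a}\|_\infty=1$. Expanding each $p_{h,j}$ in this basis, Assumption 2 gives the following fact.

> $(\ast)$ If $|T|\ge m-t$, every $e_h$ is a combination of products $\prod_{j\in T}\ell_j$, with $\ell_j\in\mathcal B_j$, of weight at most $k^m/\sigma$.

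**Lemma 10.** *Fix a view $i$. For each $j\ne i$ there is a list of at most $Ck^{1/t}\log^2(2k)$ elements of $\mathcal B_j$ with the following property. For every $c\in\mathbb R^k$, some product of listed elements satisfies*

$$\Big|\Big\langle c,\prod_{j\ne i}\ell_j\Big\rangle\Big|\ge Q^{-C}\|c\|_1.$$

Until this lemma is proved, we discard view $i$, set $\lambda=\lfloor\log_2k\rfloor+1$, and redefine $D=\lceil5m\lambda k^{1/t}\rceil$.

A *choice* for a set $S$ consists of $D$ elements of $\mathcal B_j$ for each $j\in S$. Its *$S$-matrix* has rows indexed by states, and its $D^{|S|}$ columns are the products of one chosen element per view. The $\emptyset$-matrix is a column of ones.

Call a set $Z$ of states *$(s,R,\tau)$-thin* if every $S$-matrix with $|S|=s$, restricted to the rows $Z$, has at most $R$ singular values above $\tau$. Thinness is preserved by shrinking $Z$ or increasing $\tau$.

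The next lemma is the stable form of Lemma 8.

**Lemma 11.** *Let $|S|=s<t$, $j\notin S$ and $0<\theta\le1$. Suppose that $Z$ is $(s+1,R,\theta/(2k))$-thin. Let $A$ be an $S$-matrix restricted to $Z$, and let $F\subseteq\mathbb R^{D^s}$ be a subspace. There are $\ell_1,\dots,\ell_D\in\mathcal B_j$ and a subspace $F'\subseteq F$ of codimension at most $R/D$ with the following property. For every unit vector $g\in F'$ and every $\ell\in\mathcal B_j$, there are $g_1,\dots,g_D\in F$ with*

$$\Big\|\ell\cdot Ag-\sum_d\ell_d\cdot Ag_d\Big\|_\infty\lesssim\theta,\qquad\sum_d\|g_d\|_2\lesssim1/\theta.$$

*Proof.* Let $(E_b)$ be an orthonormal basis of $F$. Form a matrix whose columns are the vectors $\theta e_h$ for $h\in Z$, followed by $D$ blocks $(\ell_d\cdot AE_b)_b$. Choose $\ell_1,\dots,\ell_D$ and a set $J$ of $|Z|$ columns jointly, so as to maximize the absolute determinant. Call the maximum $\Delta_*>0$.

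By Cramer's rule, every column has coordinates in $[-1,1]$ in the basis $J$. Applying this to the columns $\theta e_h$ shows that every vector $v$ has coordinates of size at most $\|v\|_1/\theta$.

The columns of $J$ that come from the blocks therefore form a matrix whose singular values are all at least $\theta/k$. That matrix is an $(S\cup\{j\})$-matrix times a matrix with orthonormal columns. By thinness, it has at most $R$ columns. So some block $d$ contributes a set $J_d$ of at most $R/D$ columns.

For each index $b\notin J_d$ in that block, let $\gamma_{ba}$, for $a\in J$, be the coordinates of $\ell_d\cdot AE_b$. Set

$$g^b=E_b-\sum_{a\in J_d}\gamma_{ba}E_a,\qquad F'=\operatorname{span}_b\,g^b.$$

Then $F'$ has codimension $|J_d|$. The expansion of $\ell_d\cdot Ag^b$ involves only the columns in $J\setminus J_d$.

Fix $\ell\in\mathcal B_j$ and $a\in J\setminus J_d$. Let $\kappa$ be coordinate $a$ of $\ell\cdot Ag^b$. Replace $\ell_d$ by $(1-x)\ell_d+x\ell$. Let $\Delta(x)$ be the determinant of the columns $J$, and let $\Delta_a(x)$ be the determinant after column $a$ is replaced by column $b$ of block $d$.

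Both are polynomials of degree at most $k$. By maximality, both are bounded by $\Delta_*$ on $[0,1]$. Markov's inequality for polynomials bounds their derivatives at zero by $2k^2\Delta_*$.

Column operations turn the replacement column into $((1-x)\ell_d+x\ell)\cdot Ag^b$. Differentiating gives

$$\Delta_a'(0)=\gamma_{ba}\big(\Delta'(0)-\Delta(0)\big)+\kappa\,\Delta(0).$$

Hence $|\kappa|\le5k^2$.

In the expansion of $\ell\cdot Ag^b$, the columns $\theta e_h$ thus contribute at most $5k^2\theta$ in each entry. All the other coefficients are at most $\|Ag^b\|_1/\theta\lesssim1/\theta$. Finally, a unit vector of $F'$ has coefficients in $[-1,1]$ in the basis $(g^b)$. Summing over $b$ proves the lemma. □

One stage of the construction is as follows.

**Lemma 12.** *For $0\le s<t$ and $0<\tau\le1/2$, there is $\tau'\in[(\tau/Q)^C,\tau/6]$ with the following property. If $Z$ is $(s+1,R,\tau')$-thin, then there are a set $Z'\subseteq Z$ and lists of at most $2^m\lambda D$ elements of each $\mathcal B_j$ such that:*

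1. *$Z'$ is $(s,4m\lambda R/D,\tau)$-thin.*
2. *For each $h\in Z\setminus Z'$, some combination of products of listed elements, of weight at most $\tau/(6k\tau')$, is within $\tau/(2k)$ of $e_h$ at every state of $Z$.*

*Proof.* Put $\rho=\lfloor mR/D\rfloor$ and $b=4\rho+1$. Define

$$\tau_1=\frac{\tau}{\sqrt{\lambda kD^s}},\qquad\tau_2=\Big(\frac{\tau_1}{(3k)^s\sqrt{kD^s}}\Big)^4,\qquad\zeta=\frac{\tau_2}{2\sqrt k},\qquad\eta=\frac{\zeta\tau\sigma}{2k^{m+1}}.$$

Fix $S$ of size $s$. All matrices are restricted to $Z$.

*Step 1: the states isolated by one $S$-matrix $A$.* List the views outside $S$ as $j_1,\dots,j_p$. Apply Lemma 11 to them in turn, with thresholds $\theta_1,\dots,\theta_p$. This gives subspaces $\mathbb R^{D^s}=F_0\supseteq\dots\supseteq F_p$, where $F_p$ has codimension at most $\rho$. Add the chosen elements, including those defining $A$, to the lists.

For a unit vector $g\in F_p$, consider any product $Ag\cdot\prod_{j\notin S}\ell_j$ with $\ell_j\in\mathcal B_j$. Replace its factors by listed elements in the order $j_p,\dots,j_1$. The error introduced at $j_a$ is $\lesssim\theta_a/(\theta_{a+1}\cdots\theta_p)$. Choose

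$$\theta_a=Q^{-C}\eta\,\theta_{a+1}\cdots\theta_p\qquad(a=p,\dots,1),$$

with $C$ large enough that the total error is at most $\eta$. With a larger constant, all thresholds are at least $(\tau/Q)^C$, and the resulting combination has weight at most $(Q/\tau)^C$.

Say that $A$ *sees* $h$ if $|(Ag)_h|\ge\zeta$ for some unit vector $g\in F_p$. In that case, multiply the expansion $(\ast)$ of $e_h$ over the views outside $S$ by $Ag/(Ag)_h$, and make the replacements above. The result is within $k^m\eta/(\sigma\zeta)=\tau/(2k)$ of $e_h$. Its weight is at most $\Lambda=(Q/\tau)^C$.

Take $\tau'=\min\{\theta_1/(2k),\tau/(6k\Lambda)\}$. This value does not depend on $Z$, $R$ or the particular set $S$. It justifies the uses of Lemma 11, and it gives conclusion 2 for every seen state.

*Step 2: choosing a matrix that sees many states.* Let $U\subseteq Z$. Greedily remove disjoint groups of $b$ states such that, on each group, some $S$-matrix has a $b\times b$ minor of absolute value at least $\tau_1^b$.

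On the remainder, every $S$-matrix has at most $4\rho$ singular values above $\tau/\sqrt\lambda$. Otherwise the Cauchy–Binet formula would supply another group, since there are at most $(kD^s)^b$ minors.

Suppose that there are $\nu\ge1$ groups, with choices $\mathbf g_1,\dots,\mathbf g_\nu$ and minors $\Delta_1,\dots,\Delta_\nu$. Each minor is a homogeneous polynomial of degree $sb$ in the choice. Let $\mathbf g=\nu^{-1}\sum_ax_a\mathbf g_a$, with independent $x_a$ uniform on $[-1,1]$. This is a valid choice, by symmetry and convexity.

As a polynomial in $x_a$, the minor $\Delta_a(\mathbf g)$ has leading coefficient $\nu^{-sb}\Delta_a(\mathbf g_a)$. Factor it, and use $\mathbb E\log|x_a-z|\ge-1$ for every $z\in\mathbb C$. Summing over $a$ shows that some $\mathbf g$ satisfies

$$\prod_a|\Delta_a(\mathbf g)|\ge\big(\tau_1/(3k)^s\big)^{\nu b}.$$

Let $A$ be its $S$-matrix. The restrictions of $A$ to the groups have $\nu b$ singular values in all. Their product obeys the same lower bound, and each is at most $\sqrt{kD^s}$. By the definition of $\tau_2$, at most $\nu b/4$ of them are below $\tau_2$.

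Apply Step 1 to $A$. Suppose that a group has $w$ unseen states. Their rows are within $\zeta\sqrt k<\tau_2$, in operator norm, of a matrix of rank at most $\rho$. The group therefore has at least $w-\rho$ singular values below $\tau_2$. So the groups contain at most $\nu\rho+\nu b/4\le|U|/2$ unseen states in total.

*Step 3: iteration.* Start with $U=Z$. Set the remainder aside, and repeat Step 2 on the unseen states of the groups. After at most $\lambda$ rounds, every state has been seen or set aside.

Let $Z_S$ be the union of the remainders. On each remainder, every $S$-matrix is within $\tau/\sqrt\lambda$ of a matrix of rank at most $4\rho$. On $Z_S$, it is therefore within $\tau$ of a matrix of rank at most $4\rho\lambda$.

Take $Z'=\bigcap_{|S|=s}Z_S$. This set is thin as claimed, and every other state of $Z$ has been seen. Each pair of a set $S$ and a round adds at most $D$ elements to each list. □

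*Proof of Lemma 10.* Set $\epsilon_0=1/2$, and let $\epsilon_{s+1}$ be the value of $\tau'$ that Lemma 12 gives for $s$ and $\tau=\epsilon_s$. Then $\epsilon_t\ge Q^{-C}$.

The set $Z_t$ of all states is $(t,k,\epsilon_t)$-thin. Apply Lemma 12 for $s=t-1,\dots,0$ to obtain $Z_t\supseteq\dots\supseteq Z_0$, and merge the lists. The set $Z_0$ is $(0,R,1/2)$-thin with $R=k(4m\lambda/D)^t<1$, so it is empty.

Suppose that $\|c\|_1=1$ and that every product of listed elements has inner product at most $\epsilon_t$ with $c$ in absolute value. Let $\mu_s=\sum_{h\notin Z_s}|c_h|$. We show by downward induction that $\mu_s\le\epsilon_s$, starting from $\mu_t=0$.

For $h\in Z_{s+1}\setminus Z_s$, pair $c$ with the combination from Lemma 12. The entries of that combination are bounded by its weight, so

$$|c_h|\le\frac{\epsilon_s}{2k}+\frac{\epsilon_s}{6k\epsilon_{s+1}}(\epsilon_t+\mu_{s+1})\le\frac{5\epsilon_s}{6k}.$$

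Hence $\mu_s\le\epsilon_{s+1}+5\epsilon_s/6\le\epsilon_s$. At $s=0$ this says $1\le1/2$, a contradiction. □

*Proof of Theorem 6.* Let $\delta=Q^{-C}/n$, with $C$ sufficiently large. The mixtures of $k$ product distributions have an $\ell_1$ cover at scale $\delta/10$ whose logarithmic size is $O(mk\max_i|\Omega_i|\log(mk/\delta))$.

Over a finite class $\mathcal P$, the minimum distance estimator based on $N$ samples has error at most three times the best error plus $O(\sqrt{\log(2n|\mathcal P|)/N})$, with probability at least $1-1/n$ [Devroye and Lugosi, 2001, Chapters 6 and 7]. Our unlabeled sample therefore gives $\hat P$ with $\|\hat P-P\|_1\le\delta$, with that probability. Failure adds at most $4/n$ to the expected excess loss.

Let $\Theta$ be the set of models that satisfy Assumption 2 and whose unlabeled distribution is within $\delta$ of $\hat P$. We construct a small cover of their Bayes predictors. Fix a reference model in $\Theta$, with Auerbach bases $w_{j,a}$ and dual functions $\varphi_{j,a}$.

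For any model in $\Theta$, Assumption 2 writes $\pi_hp_{h,j}$ as $\mathbb E[\psi\,e_{X^{(j)}}]$, where $\psi$ depends only on other views. Under the reference model, the same expectation lies in $\operatorname{span}_aw_{j,a}$. So $p_{h,j}$ is within $2\delta/\sigma^2$ of that span in $\ell_1$.

Apply Lemma 10 to the model for every $i$, and merge and pad the lists. This gives $D_*\le Ck^{1/t}\log^2(2k)$ functions $\varphi$, bounded by one, on each view. Define the *record* of the model to be its number of states and the following numbers, rounded toward zero to multiples of $\delta$:

$$\langle\varphi,w_{j,a}\rangle,\qquad\langle\varphi,p_{h,j}\rangle,\qquad y_h.$$

There are at most $k(3/\delta)^{2kmD_*+k}$ records.

The record determines $\tilde\varphi=\sum_a[\langle\varphi,w_{j,a}\rangle]\,\varphi_{j,a}$, where brackets denote rounding. We have $|\tilde\varphi|\le k$. Without rounding, $\tilde\varphi$ would agree with $\varphi$ on the reference span. Hence $|\langle\tilde\varphi-\varphi,p_{h,j}\rangle|\lesssim\delta$.

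Take two models in $\Theta$ with the same record, and mark the second with primes. They share the functions $\tilde\varphi$. Their values of each moment $\mathbb E[e_{X^{(i)}}\prod_{j\ne i}\tilde\varphi_j(X^{(j)})]$ differ by $\lesssim\delta$ in $\ell_1$. Expanding these moments gives

$$\Big\|\sum_h(\pi_hp_{h,i}-\pi'_hp'_{h,i})\prod_{j\ne i}\langle\varphi_j,p_{h,j}\rangle\Big\|_1\lesssim\delta$$

for every tuple of listed functions of the first model. Apply Lemma 10 separately at each point of $\Omega_i$, bound the maximum over tuples by the sum, and add over $\Omega_i$. We obtain

$$\sum_h\|\pi_hp_{h,i}-\pi_h'p'_{h,i}\|_1\lesssim\delta\qquad\text{for every }i.$$

The two distributions of $(H,X)$ are therefore within $\lesssim\delta$ in $\ell_1$. Also $|y_h-y_h'|\le2\delta$. Setting Bayes predictors to zero off their supports, we conclude that

$$\sum_xP(x)(f(x)-f'(x))^2\le2\|fP-f'P'\|_1+2\|P-P'\|_1\lesssim\delta.$$

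By the choice of $\delta$, this is at most $1/n$.

The learner selects one Bayes predictor for each record that occurs, and runs least squares over this finite class. The theorem follows from (4). □

### 6.5 Proof of Theorem 7

**Part 1.** Let $\mathcal T$ be the space of tensors all of whose slices $T(\cdot,x_{S^c})$ lie in $W_S$, for every $S$ of size $t$. By (1), $fP\in\mathcal T$ for every model in $\mathcal M(P)$.

Order the inputs lexicographically. Let $\Lambda$ be the set of first nonzero positions of elements of $\mathcal T$, so that $|\Lambda|=\dim\mathcal T$. If $x$ is the first nonzero position of $T$, then $x_S$ is the first nonzero position of $T(\cdot,x_{S^c})\in W_S$.

Every projection of $\Lambda$ to $t$ coordinates thus has at most $k$ elements. Shearer's projection inequality [Chung et al., 1986] gives $|\Lambda|\le k^{m/t}$.

**Part 2.** Let $r$ be the largest power of two with $(m-1)r\le k$, and let $\mathbb G=\mathbb F_2^{\log_2r}$. Each view takes values $(a,\omega)\in\mathbb G\times\{\pm1\}$. Densities are taken relative to the uniform distribution.

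For $g:\mathbb G\to\{\pm1\}$ with $g(0)=1$, define

$$v_j(a,\omega)=\omega\,g(a)(-1)^{j\cdot a}\qquad(j\in\mathbb G).$$

These functions and the constant $1$ are orthonormal. The sums

$$\sum_jv_j(a,\omega)=r\omega\,\mathbf 1\{a=0\},\qquad\sum_jv_j(a,\omega)v_j(a',\omega')=r\omega\omega'\,\mathbf 1\{a=a'\}\tag{5}$$

do not depend on $g$.

For $z\in[m-1]$ and $i\in[m]$, put

$$w_z=\frac{(-1)^{z-1}}{z^3}\binom{m-2}{z-1},\qquad\beta_i(z)=1-\frac z{i+1/2}.$$

Exactly $z-1$ of the numbers $\beta_i(z)$ are negative, so $w_z\prod_i\beta_i(z)>0$.

The states are the pairs $(j,z)$, with probabilities $(\gamma/r)\,w_z\prod_i\beta_i(z)$, where $\gamma=\gamma(m)$ normalizes. In state $(j,z)$, view $i$ has density $1+\varepsilon zv_j/\beta_i(z)$. We take $\varepsilon=\varepsilon(m)>0$ small enough that these densities lie in $[\frac12,\frac32]$. The unlabeled density is

$$P(x)=\frac\gamma r\sum_{j,z}w_z\prod_i\big(\beta_i(z)+\varepsilon zv_j(x_i)\big).$$

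Expand the product. A term with at least three factors $v_j$ carries a combination of $z^3,\dots,z^m$. Each of these powers sums to zero against $w_z$, by the finite difference identity. The other terms do not depend on $g$, by (5). So $P$ does not depend on $g$.

To check Assumption 1, delete view $i$ and suppose that

$$\sum_{j,z}c_{j,z}\prod_{l\ne i}\big(\beta_l(z)+\varepsilon zv_j(x_l)\big)=0.$$

By orthonormality, for each $j$ and each nonempty $T\subseteq[m]\setminus\{i\}$,

$$\sum_zc_{j,z}\,z^{|T|}\prod_{l\notin T\cup\{i\}}\beta_l(z)=0.$$

These polynomials have degree $m-1$ and vanish at zero to each of the orders $1,\dots,m-1$. They therefore span $z,\dots,z^{m-1}$. The Vandermonde determinant gives $c=0$.

For $b\in\mathbb G$, let $Y=(-1)^{j\cdot b}\mathbf 1\{z=1\}$, and call the Bayes predictor $f_{g,b}$.

Let $\mathcal A$ be the set of increasing $m$-tuples of nonzero elements of $\mathbb G$, in some fixed order. For a function $\phi$, let $\Psi\phi\in\mathbb R^{\mathcal A}$ be the coefficient of $\omega_1\cdots\omega_m$ in $\phi P$, restricted to $\mathcal A$. Since the density $P$ is at most $2^m$, Parseval's identity gives

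$$\|\Psi\phi\|_2^2\le(2r)^m\,\mathbb E\,\phi(X)^2.$$

A direct computation gives

$$(\Psi f_{g,b})(a_1,\dots,a_m)=\gamma\varepsilon^m\,\mathbf 1\Big\{\sum_ia_i=b\Big\}\prod_ig(a_i).$$

For uniform $g$ and $b$, this vector has second moment matrix $(\gamma^2\varepsilon^{2m}/r)I$. Hence, for any function space $V$,

$$\mathbb E_{g,b}\ \inf_{\phi\in V}\mathbb E\big(\phi(X)-f_{g,b}(X)\big)^2\ \ge\ \frac{\gamma^2\varepsilon^{2m}}{r(2r)^m}\Big(\binom{r-1}m-\dim V\Big).\tag{6}$$

For large $k$ and $\dim V\le c_mk^m$, the right side is at least $c_m/k$.

**Part 3.** The distribution of the inputs does not depend on $(g,b)$. Given the inputs, the output of a linear learner lies in a fixed space of dimension at most $n$. Apply (6) and average over the inputs. □

## 7 Discussion

For a fixed number of views, the results determine the labeled sample complexity of the discrete hidden state model up to logarithmic factors, at every level of redundancy. Redundancy reduces the need for labels well before it makes the model identifiable. Regression on CCA features has the optimal exponent for two views, but with more views the labels may also have to select the features.

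Several questions remain. The learners here are statistical, and we make no claim that they run in polynomial time. The exponent $C_m$ in the unlabeled sample size grows very quickly with $m$. The two bounds in Theorem 3 differ by a factor polynomial in $m$, and we do not know whether any dependence on $m$ is needed. Finally, for fixed $t\ge2$ and $m\ge2t$, the grid example and Theorem 7 place the worst case lossless feature dimension between orders $k^{1+1/t}$ and $k^{m/t}$. Its exact exponent is open.
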